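# Total Degree Lower Bounds for Depth-3 AC⁰ Circuits of Bounded Top Fanin

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Ren and Gu PAC learn depth-3 circuits of top fanin $K$ by merging the $K$ subcircuits into one polynomial threshold function (PTF), which costs a factor $K$ in the degree. We ask whether this cost can be avoided by keeping two or more PTFs. Lower bounds for a single PTF do not answer the question, because an intersection of two halfspaces can already have linear threshold degree.

We bound from below the sum of the degrees when any number of PTFs with arbitrary real coefficients, combined by an arbitrary Boolean function, compute a circuit exactly. Consider the read-once OR-AND-OR circuit with fanins $K,m,w$ from the top down. If $m\ge(2Kw)^{C\log(2Kw)}$ for a suitable constant $C$, the least possible sum is $\Theta(K\min\{w,\sqrt{w\log m}\})$, and it is exactly $K$ when $w=1$. A single PTF attains these bounds. For each fixed $\gamma>0$ we also prove a lower bound of $K^{1-\gamma}$ when $K$ is large and $m$ is at least a suitable polynomial in $K$. In particular, a read-once DNF formula on $n$ variables can require the sum to be $n^{\Omega(1)}$.

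**Keywords:** AC⁰ Circuits, Polynomial Threshold Functions, Rational Functions, Lower Bounds

## 1. Introduction

A class of functions computed by low-degree PTFs can be PAC learned by linear programming. Klivans and Servedio (2004) used this fact for polynomial-size DNF formulae, which have PTFs of degree $\widetilde O(n^{1/3})$. Ding et al. (2017) gave PTFs of degree $\widetilde O(K\sqrt n)$ for depth-3 AC⁰ circuits of top fanin $K$. For bottom fanin $w$ their proof gives $\widetilde O(K\sqrt w)$. In the manner of Beigel et al. (1995), it approximates each of the $K$ subcircuits by a rational function and then clears all the denominators. The factor $K$ comes from this last step.

Much is known about the limits of one PTF. Minsky and Papert (1969) showed that an OR of $K$ disjoint ANDs of $4K^2$ variables needs degree $K$. Stronger bounds for depth 3 and beyond appear in Sherstov (2018) and Sherstov and Wu (2019). However, the act of merging PTFs can itself be very expensive. Sherstov (2013) found two halfspaces whose intersection needs degree $\Omega(n)$, and Bun and Juvekar (2026) proved a related separation for sign-rank. So the bounds for one PTF leave open the possibility that *two* PTFs of polylogarithmic degree compute every depth-3 AC⁰ circuit.

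Two known methods do apply to several PTFs. The first is average sensitivity. The bound $8d\sqrt n$ for degree-$d$ PTFs (OpenAI, 2026) shows that for parity the degrees must sum to at least $\sqrt n/8$. But under any fixed distribution an AC⁰ function is well approximated by one PTF of polylogarithmic degree (Aspnes et al., 1994). The second method, due to Nisan (1993), evaluates degree-$d$ PTFs by a protocol for $d+1$ parties. With the communication bounds of Sherstov (2022) it applies to DNF formulae, but only for $d=O(\log n)$. We know of no earlier superpolylogarithmic degree bound for computing an AC⁰ function with two PTFs.

### 1.1. Our Results

The *total degree* $\mathrm{tdeg}(f)$ is the least value of $\sum_j\deg p_j$ over all representations
$$f(x)=\Phi\big(\mathsf{Sign}(p_1(x)),\dots,\mathsf{Sign}(p_J(x))\big),$$
where $J$ and the Boolean function $\Phi$ are unrestricted. We study the read-once circuit
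$$F_{K,m,w}(x)=\bigvee_{i=1}^{K}\ \bigwedge_{c=1}^{m}\ \bigvee_{l=1}^{w}x_{i,c,l}.$$

**Theorem 1 (Main Result.)** *There is an absolute constant $C$ such that, whenever $m\ge(2Kw)^{C\log(2Kw)}$,*
$$\mathrm{tdeg}(F_{K,m,w})=\Theta\big(K\cdot\min\{w,\sqrt{w\log m}\}\big).$$
*If moreover $w=1$, the total degree is exactly $K$. In both statements a single PTF attains the upper bound.*

On $n$ variables the hypothesis allows $Kw\le2^{c\sqrt{\log n}}$ for a constant $c>0$. In this range, with $w\ge\log n$, a class of hypotheses built from $J$ PTFs of degree $d$ can contain all depth-3 AC⁰ circuits of top fanin $K$ and bottom fanin $w$ only if
$$Jd=\Omega(K\sqrt{w\log n}).$$
Thus the construction of Ding et al. (2017), supplied with the best approximation to OR, is optimal there up to a constant factor even among representations by many PTFs. The case $w=1$ extends the theorem of Minsky and Papert to any number of PTFs with no loss in the degree, though with a larger AND fanin.

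Our second result allows the top fanin to be a small power of $n$.

**Theorem 2** *For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, for all sufficiently large $K$, all $m\ge K^{C_\gamma}$ and all $w\ge1$, we have $\mathrm{tdeg}(F_{K,m,w})\ge K^{1-\gamma}$.*

As a consequence, the top fanin of a small depth-3 circuit cannot always be reduced much, even with far stronger gates in the upper two levels. The function $F^{\oplus}_{K,m}=\bigvee_{i\le K}\bigwedge_{c\le m}(x_{i,c}\oplus x'_{i,c})$ has a linear-size depth-3 circuit of top fanin $K$ and bottom fanin 2.

**Corollary 3** *Let $\gamma,K,m$ be as in Theorem 2. Suppose that $F^{\oplus}_{K,m}$ is computed by an arbitrary gate over $J$ linear threshold gates with real weights, whose inputs come from $s$ ANDs of literals. Then $s\ge(4/3)^{K^{1-\gamma}/J}$.*

For comparison, distributing OR over AND gives such a circuit with $s\le J(2m)^{\lceil K/J\rceil}$.

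**Our Techniques.** Symmetrization is not available, since averaging the $p_j$ separately destroys the relation between their signs. We work instead with the product $P=\prod_jp_j$. We maximize $|P|$ with a penalty for each subcircuit that outputs 0. If $\deg P$ is too small, some subcircuit outputs 1 at the maximizer. Sampling clauses then yields a subcube on which $P$ is almost constant while the circuit has many disjoint sensitive blocks.

The difficulty is that a nearly constant product may have wildly varying factors. We show that if one factor has magnitude at least $M$ on many disjoint blocks, then it exceeds $M^2$ on some union of them. Repeated squaring contradicts a crude upper bound on that factor, which proves Theorem 1. For Theorem 2 we replace squaring by a constant number of rounds of search for the magnitudes $|p_j|$. The search uses rational functions of the form $y/(y+\eta)$, the same form used by Ding et al. (2017).

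Several ideas are borrowed. Kothari et al. (2026) apply Markov's inequality at the maximum of a single polynomial and combine it with the Nisan–Smolensky argument on maximal monomials. Claim 5 is a quantitative version of their argument. Maximizing a product in order to avoid the zeros of its factors is familiar from plank problems (Glazyrin et al., 2023). Tensor products of dual polynomials, used in Claim 7, are standard; see Bun and Thaler (2015).

### 1.2. Organization

Section 2 fixes notation and gives the upper bound. Section 3 studies polynomials whose product is bounded. Section 4 proves the lower bounds.

## 2. Preliminaries

We collect here the definitions and the two known facts that the proofs use.

### 2.1. Basic Notions

We write $\log$ for the binary logarithm. Polynomials on the Boolean cube are real and multilinear, $p=\sum_Sa_Sx_S$ with $x_S=\prod_{i\in S}x_i$. Products are reduced using $x_i^2=x_i$. A bound $|p|\le M$ on $\{0,1\}^N$ extends to $[0,1]^N$ by multilinearity.

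We write $1_B$ for the indicator vector of a set $B$, $e_i$ for $1_{\{i\}}$, and $x^B$ for $x$ with the bits in $B$ flipped. Disjoint nonempty sets $B_1,\dots,B_b$ *span a subcube at* $x$: the point with coordinates $z\in\{0,1\}^b$ is obtained from $x$ by flipping every $B_a$ with $z_a=1$. Passing to a subcube does not increase degrees.

Let $r_\epsilon(w)$ be the least degree of a polynomial within $\epsilon$ of the OR of $w$ bits at every Boolean point. Clearly $r_\epsilon(w)\le w$, and $r_\epsilon(1)=1$ for $\epsilon<1/2$.

**Claim 1** *(Buhrman et al. (1999)) For $0<\epsilon\le1/3$, $r_\epsilon(w)=\Theta(\min\{w,\sqrt{w\log(1/\epsilon)}\})$.*

Markov's inequality states that if a univariate polynomial $u$ of degree at most $\Delta$ satisfies $|u|\le M$ on $[0,1]$, then $|u'|\le2\Delta^2M$ there. The following consequence is in the style of Nisan and Szegedy (1994).

**Claim 2** *Let $\deg h\le\Delta$ and $|h|\le M$ on the cube. For every point $x$ and all disjoint sets $B_1,\dots,B_b$,*
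$$\sum_{a}|h(x^{B_a})-h(x)|\le4\Delta^2M.$$

**Proof** On the subcube spanned at $x$, the differences are the linear coefficients of $h$. Let $A$ index the positive ones. Their sum is the derivative at 0 of $s\mapsto h(s1_A)$, so it is at most $2\Delta^2M$. The negative ones are treated in the same way. ■

### 2.2. Total Degree

Let $\mathsf{Sign}(y)$ be 1 for positive $y$ and 0 for negative $y$. The polynomial in a PTF is assumed to have no zero on the cube. Any convention at zero reduces to this case by adding a small constant.

**Definition 4 (Total Degree)** A *representation* of $f:\{0,1\}^n\to\{0,1\}$ consists of such polynomials $p_1,\dots,p_J$ and a function $\Phi:\{0,1\}^J\to\{0,1\}$ with $f(x)=\Phi(\mathsf{Sign}(p_1(x)),\dots,\mathsf{Sign}(p_J(x)))$ for all $x$. Its total degree is $D=\sum_j\deg p_j$, and $\mathrm{tdeg}(f)$ is the minimum of $D$.

We always discard constant polynomials, so that $J\le D$. We use only one property of $\Phi$: if $f(x)\ne f(x')$, then some $p_j$ has opposite signs at $x$ and $x'$.

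### 2.3. Depth-3 Circuits

An OR-AND-OR circuit of top fanin $K$ is an OR of $K$ CNF formulae. Total degree is unchanged by negating the inputs or the output, so our results also hold for the dual AND-OR-AND circuits. The next claim is the construction of Ding et al. (2017) with its error parameter tuned.

**Claim 3** *An OR of $K$ CNF formulae, each with at most $m$ clauses of at most $w$ literals, has a PTF of degree at most $K\cdot r_{1/(5Km)}(w)$.*

**Proof** Put $\eta=1/(5K)$. Approximate the negation of each clause within $\eta/m$, and let $Y_i$ be the sum of these approximations over the $i$th formula. Then $|Y_i|\le\eta$ if the formula is true, and $Y_i\ge1-\eta$ if it is false. In both cases $Y_i+2\eta>0$.

The ratio $2\eta/(Y_i+2\eta)$ is at least $2/3$ in the first case and less than $2/(5K)$ in the second. So the sign of $\sum_i2\eta/(Y_i+2\eta)-1/2$ computes the circuit. Multiplying by $\prod_i(Y_i+2\eta)$ gives the PTF. ■

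## 3. Polynomials with a Bounded Product

This section shows that a factor of a bounded product cannot change sign in too many directions at a point where the product is large. Section 3.1 gives a sampling estimate, which is needed again in Section 4. Section 3.2 contains the squaring argument.

### 3.1. Sampling Variables

For $y\in\{0,1\}^{K\times N}$, let $\mathrm{row}(y)$ be the number of rows of $y$ that contain a 1.

**Claim 4** *Let $\Delta,\lambda,R\ge1$. Suppose that $h=\sum_Sa_Sy_S$ has degree at most $\Delta$ and that $|h(y)|\le\lambda^{\mathrm{row}(y)}$ on $\{0,1\}^{K\times N}$. Let $t$ be a positive integer with*
$$\xi:=64\lambda^2K^3\Delta^4t^2R^2/N\le1.$$
*Form $W$ by choosing a uniformly random set of $t$ variables from each row, independently. Then*
$$\mathbf E\sum_{\emptyset\ne S\subseteq W}|a_S|R^{|S|}\le4\sqrt\xi.$$

**Proof** Put $\rho=1/(8\lambda K\Delta^2)$. We first bound $h$ on $\{-\rho,\rho\}^{K\times N}$.

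Let $u$ be univariate, of degree at most $\Delta$, and bounded by $M$ on $[0,1]$. Repeated use of Markov's inequality gives $|u^{(k)}(0)|\le(2\Delta^2)^kM$. Hence
$$|u(\pm\rho)-u(0)|\le(e^{2\Delta^2\rho}-1)M\le4\Delta^2\rho M.$$

Now let $g$ have degree at most $\Delta$ and be bounded by $M$ on $\{0,1\}^N$. For $z\in\{-\rho,\rho\}^N$, let $A$ be the set of positive coordinates and put $\phi(s,s')=g(s1_A+s'1_{\overline A})$. Applying the previous estimate to $\phi(\cdot,0)$ and to $\phi(\rho,\cdot)$ gives
$$|g(z)|\le|g(0)|+8\Delta^2\rho M=|g(0)|+\frac{M}{\lambda K}.\tag{1}$$

We show by induction on $i$ that $|h|\le(1+1/K)^i\lambda^v$ whenever the first $i$ rows have entries $\pm\rho$ and the other rows are Boolean, with $v$ of them nonzero. The case $i=0$ is the hypothesis. For the step, fix all rows except row $i+1$, and let $v$ count the nonzero rows after it. The resulting polynomial $g$ has $|g(0)|\le(1+1/K)^i\lambda^v$, and it is bounded on the cube by $M=(1+1/K)^i\lambda^{v+1}$. So (1) completes the step.

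Thus $|h|<3$ on $\{-\rho,\rho\}^{K\times N}$, and Parseval's identity gives $\sum_Sa_S^2\rho^{2|S|}\le9$. Since $\Pr[S\subseteq W]\le(t/N)^{|S|}$, the Cauchy–Schwarz inequality bounds the expectation by
$$3\left(\Big(1+\frac{t^2R^2}{N^2\rho^2}\Big)^{KN}-1\right)^{1/2}\le3\sqrt{e^\xi-1}\le4\sqrt\xi.$$
■

### 3.2. Sign Changes of a Factor

We begin with a crude bound on one factor. It makes no assumption on the size of the coefficients.

**Claim 5** *Let $p,q$ be polynomials on $\{0,1\}^N$ with $\deg p\le s$, $\deg q\le D$ and $q(0)=1$. Suppose that $|q(x)|\le1/2$ whenever $|p(x)|\ge5$. Then there is a set $H$ of at most $8D^2s^2$ variables such that $|p(x)|\le15(8N)^s$ for every $x$ that is zero on $H$.*

**Proof** Write $p=\sum_Sa_Sx_S$ and put $\tau_k=10\cdot2^s(4N)^{s-k}$. Call $S$ *heavy* if $|a_S|\ge\tau_{|S|}$. We build $H$ in rounds, starting from the empty set. In each round we consider only sets disjoint from $H$ and points that are zero on $H$.

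Suppose a heavy set remains, and let $S$ be one of maximum size. The derivative $\partial_Sp=\sum_{S'\supseteq S}a_{S'}x_{S'\setminus S}$ satisfies, at every point,
$$|\partial_Sp(x)-a_S|\le\tau_{|S|}\sum_{k\ge1}\binom Nk(4N)^{-k}\le\tau_{|S|}/2.$$
So $|\partial_Sp(x)|\ge5\cdot2^s$. This derivative is a signed sum of the $2^{|S|}$ values $p(x^B)$ with $B\subseteq S$. Hence for every $x$ there is $B\subseteq S$ with $|p(x^B)|\ge5$, and therefore with $|q(x^B)|\le1/2$.

Take $x$ to maximize $|q|$, and let $M=|q(x)|\ge1$. Each heavy set of maximum size contains a block whose flip at $x$ changes $q$ by at least $M/2$. In particular these sets are nonempty. By Claim 2, at most $8D^2$ of them are pairwise disjoint.

Add to $H$ the union of a maximal disjoint family of them. This adds at most $8D^2s$ variables and meets every heavy set of maximum size. So after at most $s$ rounds no heavy set remains. Then
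$$|p(x)|\le\sum_S\tau_{|S|}\le10e^{1/4}(8N)^s\le15(8N)^s.$$
■

For the rest of this section, $D\ge1$ is an integer and
$$t=9D^4,\qquad b=D^4(8t)^{10}.$$

**Claim 6** *Let $p,q$ have degree at most $D$ on $\{0,1\}^b$, with $q(0)=1$ and $|pq|\le2$ everywhere. If $M\ge500$ and $|p(e_a)|\ge M$ for all $a$, then $|p(x)|>M^2$ for some $x$.*

**Proof** Suppose that $|p|\le M^2$ everywhere. Apply Claim 4 to $p/M^2$ with $K=\lambda=1$, $\Delta=D$ and $R=(8t)^4$, so that $\xi=1$. We obtain a set $W$ of $t$ variables on which the coefficients of $p$ satisfy
$$\sum_{\emptyset\ne S\subseteq W}|a_S|R^{|S|}\le4M^2.$$

Set the variables outside $W$ to zero. Let $s=\min\{D,\lfloor\log_R(4M^2)\rfloor\}$, and let $p'$ consist of the terms of $p$ of degree at most $s$. Either $p'=p$ or $R^{s+1}>4M^2$, so $|p-p'|\le1$ on $\{0,1\}^W$. Consequently $|p'|\ge5$ implies $|p|\ge4$ and thus $|q|\le1/2$.

Apply Claim 5 to $p'$ and $q$. The set $H$ has at most $8D^4<t$ elements, so some $a\in W$ lies outside it. Therefore
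$$M-1\le|p'(e_a)|\le15(8t)^s=15R^{s/4}\le15\sqrt{2M}.$$
This is false for $M\ge500$. ■

**Proposition 5** *There is an absolute constant $C_1$ with the following property. Let $p,q$ have degree at most $D$ on $\{0,1\}^N$, with $p(0)=q(0)=1$ and $|pq|\le2$ everywhere. If $p(e_i)<0$ for all $i$, then*
$$N\le\beta(D):=(2D)^{C_1\log(2D)}.$$

**Proof** Put $M_0=128t\ge500$ and $b_0=4D^2M_0$. We show by induction on $k$ that any $b_0b^k$ of the variables contain a set $B$ with $|p(1_B)|>M_0^{2^k}$.

For $k=0$, the sum of $|p(e_i)-p(0)|$ over $b_0$ variables exceeds $4D^2M_0$. By Claim 2, $p$ is not bounded by $M_0$ on the subcube that they span at 0.

For the step, split $b_0b^{k+1}$ variables into $b$ equal groups and take such a set in each. These sets are nonempty because $p(0)=1$. Claim 6, applied to the subcube that they span at 0, gives the required union.

Now let $k=\lceil\log D\rceil$. If $N\ge tb_0b^k$, there are $t$ disjoint sets $B$ with
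$$|p(1_B)|>M_0^D>15(8t)^D.$$
This contradicts Claim 5 on the subcube that they span at 0, with $s=D$, because $8D^4<t$. So $N<tb_0b^{\lceil\log D\rceil}$. Since $t$, $b_0$ and $b$ are fixed polynomials in $D$, the proposition follows. ■

## 4. The Lower Bounds

Section 4.1 finds a subcube on which given polynomials are almost constant and the circuit is not. Section 4.2 derives Theorem 1. Section 4.3 derives Theorem 2 and Corollary 3.

### 4.1. Choosing a Subcube

Fix $0<\epsilon\le1/3$, and put $r=r_\epsilon(w)$ and $\lambda=2K/\epsilon$. For an input $x$ of $F_{K,m,w}$, let $v(x)$ be the number of its $K$ CNF formulae that are false.

**Claim 7** *Let $Q$ be a polynomial with no zero on the cube, and let $x^*$ maximize $|Q(x)|\lambda^{-v(x)}$. Then $v(x^*)\cdot r\le\deg Q$.*

**Proof** Every polynomial $g$ on $\{0,1\}^w$ of degree less than $r$ satisfies $|g(0)|\le\epsilon^{-1}\max_{z\ne0}|g(z)|$. Otherwise $1-g/g(0)$ would approximate OR within $\epsilon$. By the Hahn–Banach theorem there are reals $\psi(z)$ with $\sum_{z\ne0}|\psi(z)|\le1/\epsilon$ such that the functional
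$$\mathcal Lg=g(0)-\sum_{z\ne0}\psi(z)g(z)$$
vanishes on all these polynomials.

Let $v=v(x^*)$. Given $z_1,\dots,z_v\in\{0,1\}^w$, modify $x^*$ by writing $z_i$ into every violated clause of the $i$th false formula. Let $h(z_1,\dots,z_v)$ be the value of $Q$ at the resulting point, so that $\deg h\le\deg Q$. Each nonzero $z_i$ makes one more formula true. By the choice of $x^*$, if $k$ of the $z_i$ are nonzero then $|h(z)|\le\lambda^{-k}|h(0)|$.

Suppose that $\deg Q<vr$. Then every monomial of $h$ has degree less than $r$ in some $z_i$. So applying $\mathcal L$ in each of the $v$ arguments sends $h$ to zero. Isolating the term $h(0)$ gives
$$|h(0)|\le\sum_{k\ge1}\binom vk(\epsilon\lambda)^{-k}|h(0)|\le(e^{1/2}-1)|h(0)|.$$
This is impossible because $h(0)\ne0$. ■

Let $Z_{K,t}:\{0,1\}^{K\times t}\to\{0,1\}$ output 1 exactly when some row of its input is zero. It is $F_{K,t,1}$ with negated inputs. Note that $Z_{K,t}(0)=1$, and that flipping any one of the $t$ columns changes this value to 0.

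**Proposition 6** *Let $Q,h_1,\dots,h_\ell$ be polynomials in the variables of $F_{K,m,w}$ of degree at most $\Delta$, where $1\le\Delta<Kr$. Suppose that $Q$ has no zero on the cube and that $|h_a|\le|Q|$ there for all $a$. Let $t$ be a positive integer with*
$$m\ge(320\,\ell t\lambda)^2K^3\Delta^4.$$
*Then there is a subcube with coordinates $y\in\{0,1\}^{K'\times t}$, where $K'\ge K-\Delta/r>0$, on which $F_{K,m,w}$ equals $Z_{K',t}$ and*
$$|h_a(y)-h_a(0)|\le|Q(0)|/10\qquad\text{for all $a$ and $y$.}$$

**Proof** Take $x^*$ from Claim 7. The number $K'$ of formulae true at $x^*$ is at least $K-\Delta/r$. For the $c$th clause of the $i$th true formula, let $B_{i,c}$ be the set of its variables that equal 1 in $x^*$. These sets are nonempty and disjoint, and flipping $B_{i,c}$ violates that clause.

On the subcube that they span at $x^*$, the circuit equals $Z_{K',m}$ and the number of false formulae is $v(x^*)+\mathrm{row}(y)$. So the choice of $x^*$ gives
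$$|h_a(y)|\le|Q(y)|\le\lambda^{\mathrm{row}(y)}|Q(0)|.$$

Apply Claim 4 with $R=1$ to each $h_a/Q(0)$. Our assumption on $m$ gives $4\sqrt\xi\le1/(10\ell)$. Summing over $a$, we find one set $W$ on which the nonconstant coefficients of all these polynomials have absolute sum at most $1/10$. Set the coordinates outside $W$ to zero. ■

### 4.2. The Tight Bound

**Proof of Theorem 1** We prove that
$$K\cdot r_{m^{-1/4}}(w)\ \le\ \mathrm{tdeg}(F_{K,m,w})\ \le\ K\cdot r_{m^{-2}}(w).\tag{2}$$
By Claim 1 both sides have the stated order, and both equal $K$ when $w=1$. For large $C$ we have $m\ge5K$, so Claim 3 gives the upper bound with a single PTF.

For the lower bound take $\epsilon=m^{-1/4}\le1/3$, so that $\lambda=2Km^{1/4}$. Suppose that $p_1,\dots,p_J$ form a representation of total degree $D<Kr$. Then $1\le D<Kw$.

Apply Proposition 6 with $\ell=1$, $h_1=Q=\prod_jp_j$, $\Delta=D$ and $t=\lfloor D\beta(D)\rfloor+1$. Its hypothesis reads
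$$\sqrt m\ge640^2t^2K^5D^4,$$
which holds when $C$ is large enough. On the resulting subcube the circuit equals $Z_{K',t}$ with $K'\ge1$, and $|Q(y)|\le1.1|Q(0)|$.

Flipping any column at $y=0$ changes the output, so it changes the sign of some $p_j$. Since $J\le D$, one $p_j$ changes sign for more than $\beta(D)$ columns. On the subcube spanned by those columns put
$$p=\frac{p_j}{p_j(0)},\qquad q=\prod_{j'\ne j}\frac{p_{j'}}{p_{j'}(0)}.$$
Both have degree at most $D$. Also $p(0)=q(0)=1$, $|pq|\le1.1$, and $p$ is negative at every unit vector. This contradicts Proposition 5. ■

### 4.3. Polynomial Top Fanin

The $\log D$ rounds of squaring in Proposition 5 are the only reason that Theorem 1 needs a quasi-polynomial $m$. We now avoid them by applying Proposition 6 a constant number of times, giving up some rows each time. The *oscillation* of a function on a cube is its maximum minus its minimum.

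**Proof of Theorem 2** Fixing variables to zero reduces the problem to $w=1$. We use Proposition 6 with $\epsilon=1/3$, so that $r=1$. Put
$$T=\lceil4/\gamma\rceil,\qquad k=\lceil K^{\gamma/2}\rceil,$$
so that $k^T\ge K^2$. Suppose that $p_1,\dots,p_J$ form a representation with degrees $d_j$ and total degree $D<K^{1-\gamma}$. For large $K$,
$$D+2TkD<K.\tag{3}$$

We will apply the proposition once with $\Delta=D$, and then $T$ times with $\Delta=2kD$. The later applications are to functions $Z_{K',t}$, viewed as $F_{K',t,1}$ with negated inputs. Each application loses at most $\Delta$ rows. So by (3), $\Delta$ is always less than the current number of rows, and at least one row survives to the end.

We will always have $\ell,\Delta\le K$ and $\lambda\le6K$. Hence for large $K$, an application can retain $t$ columns if it starts with at least $K^{12}t^2$. Define
$$t_T=K^3,\qquad t_{i-1}=K^{12}t_i^2\quad(1\le i\le T),$$
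and choose $C_\gamma$ so that $K^{C_\gamma}\ge K^{12}(t_0+K^5)^2$.

*An initial bound on the oscillation.* Apply the proposition with $\ell=1$ and $h_1=Q=P=\prod_jp_j$, retaining $t_0+K^5$ columns. The subcube has $N\le K^{C_\gamma}$ coordinates, and $P/P(0)\in[0.9,1.1]$ on it.

For each $j$, apply Claim 5 with $s=d_j$, with $p=p_j/p_j(0)$, and with $q$ the product of the other normalized factors. The sets $H$ together have at most $8D^4\le K^5$ elements. Set these coordinates to zero, along with enough others to leave exactly $t_0$ in each row.

Now $|p_j/p_j(0)|\le(120N)^{d_j}$ for every $j$. Since $P/P(0)\ge0.9$, we also have $|p_j/p_j(0)|\ge0.9(120N)^{-(D-d_j)}$. So for large $K$, each $\ln|p_j|$ has oscillation at most $D\ln(120N)+1\le K^2$.

*Reducing the oscillation.* Suppose that before round $i$ there are $t_{i-1}$ columns and each $\ln|p_j|$ has oscillation at most $L$. Let $\mu_j>0$ be the minimum of $|p_j|$ on the current cube. For $j\le J$ and $1\le a\le k$, define
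$$\theta_{j,a}=\mu_je^{aL/k},\qquad\phi_{j,a}=\frac{p_j^2}{p_j^2+\theta_{j,a}^2},\qquad Q=\prod_{j,a}(p_j^2+\theta_{j,a}^2).$$
Then $Q$ and all the $Q\phi_{j,a}$ are polynomials of degree at most $2kD$ with values between 0 and $Q$. Apply Proposition 6 to these $kJ+1\le K$ polynomials, retaining $t_i$ columns.

On the new subcube, for $\phi=\phi_{j,a}$ and $h=Q\phi$,
$$|\phi(y)-\phi(0)|\le\frac{|h(y)-h(0)|+\phi(0)\,|Q(y)-Q(0)|}{Q(y)}\le\frac{0.2}{0.9}<\frac14.$$
So every $\phi_{j,a}$ has oscillation less than $1/2$ there.

If $\ln|p_j|$ had oscillation greater than $L/k+\ln4$ on the new subcube, there would be an index $a$ and points $y,y'$ with $|p_j(y)|\le\theta_{j,a}/2$ and $|p_j(y')|\ge2\theta_{j,a}$. Then $\phi_{j,a}(y)\le1/5$ and $\phi_{j,a}(y')\ge4/5$, which is impossible. Thus the round replaces $L$ by $L/k+\ln4$.

*The contradiction.* After $T$ rounds, each $\ln|p_j|$ has oscillation at most $K^2/k^T+2\ln4<4$. Hence $|p_j|\le e^4|p_j(0)|$ on the final cube. By Claim 2, at most $4e^4d_j^2$ columns change the sign of $p_j$ when flipped at 0. But each of the $K^3$ columns changes the output. So $K^3\le4e^4D^2$, which is false for large $K$. ■

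The corollary follows by a random restriction, in the spirit of the passage from degree to size in Krause and Pudlák (1997).

**Proof of Corollary 3** Independently in each pair $(x_{i,c},x'_{i,c})$, choose one of the two variables at random and fix it to a random bit. The function becomes $F_{K,m,1}$ with some inputs negated.

An AND of literals that meets $d$ pairs avoids being set to zero with probability at most $(3/4)^d$. By the union bound, some restriction sets to zero every AND that meets more than $\log_{4/3}s$ pairs. Each threshold gate then becomes a PTF of degree at most $\log_{4/3}s$. Theorem 2 gives $J\log_{4/3}s\ge K^{1-\gamma}$. ■

We close with four remarks. First, the bound of Theorem 1 is attained for every $J\le K$. Split the $K$ formulae into $J$ groups and apply Claim 3 to each. For example, under the hypothesis of Theorem 1, $F_{Jd,m,1}$ is an OR of $J$ PTFs of degree $d$. It is not a function of $J-1$ PTFs of degree $d$, nor of $J$ PTFs of degree $d-1$.

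Second, Proposition 5 applies to any nonconstant Boolean function with a representation of total degree $D$. At a maximizer of $|\prod_jp_j|$, the function has at most $D\beta(D)$ disjoint sensitive blocks. This extends the bound $2d^2$ of Kothari et al. (2026) for one PTF of degree $d$, with a quasi-polynomial loss.

Third, it matters that the degrees of all the PTFs are counted. Every AC⁰ function is determined by the value of one polynomial of polylogarithmic degree that takes quasi-polynomially many values (Beigel and Tarui, 1994). Binary search therefore computes it with polylogarithmically many *adaptive* queries to PTFs of polylogarithmic degree.

Fourth, our bounds concern exact representations, and they do not bound the running time of arbitrary learning algorithms. Tightness is proved in terms of the bottom fanin $w$. The factor $\sqrt w$ cannot be replaced by $\sqrt n$, as Klivans and Servedio (2004) show for $K=1$. We leave open whether (2) holds when $m$ is only polynomial in $Kw$. A polynomial bound in Proposition 5 would imply that it does.
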